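\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\veps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\title[Point Clouds with Symmetric Noise]{Point Clouds with Symmetric Noise of Fixed Size: Optimal Recovery of Hidden Distances and Global Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that $n$ points on an unknown $m$-dimensional manifold of reach at least $R$ are observed after random displacements in normal directions. The law of the displacement is unknown and varies along the manifold. Existing guarantees for recovering the distances between the unperturbed points then require the noise level $\sigma$ to tend to zero. We show that this is unnecessary when the noise is symmetric. A manifold contained in the support of the data is identifiable if $\sigma<2R/3$, and the constant $2/3$ is sharp. If the manifold is $C^k$ with $k\ge4$, and the data have a positive $C^2$ density near it, the minimax error for recovering all hidden distances is of order $(\log n/n)^{(k-1)/(2k+m-4)}$ for $m\ge3$. It is $n^{-1/2}$ for $m=1$, and $n^{-1/2}$ up to logarithms for $m=2$. For $m\geq3$ this error is smaller than the spacing between the hidden points. Hence almost all hidden nearest-neighbor relations can be recovered, and graph Laplacians converge down to the connectivity scale, as they do without noise.
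\end{abstract}

\maketitle

\section{Introduction}

\subsection{Aim and Background}
Graph-based learning turns distances between data points into information about an underlying manifold. When the points are noisy, the distances that carry this information are hidden. Garc\'ia Trillos, Sanz-Alonso and Yang \cite{GSY} asked how well these distances can be recovered, and whether the global geometry of the manifold can be recovered from them. In their model the noise is normal to the manifold, centered and bounded by $\sigma$, and its law is otherwise unknown. They showed that, for small $\sigma$, averaging the data over balls reduces the error in the distances between nearby points from order $\sigma$ to order $\sigma^{3/2}$. They deduced bounds for the spectrum of the graph Laplacian.

These bounds do not tend to zero as the sample grows. There is a reason to expect such a floor. Centering says that the manifold is a principal manifold of the data distribution \cite{HS}, and a distribution can have many principal manifolds \cite{DS}. The usual examples of normal noise, however, are symmetric as well as centered. We show that symmetry, together with regularity of the noise near zero, removes the floor:
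\begin{enumerate}[(i)]
\item At any fixed noise level below two thirds of the reach, all hidden distances can be recovered at a polynomial rate, and we determine the optimal rate. The noise law need not be known, isotropic, or the same at different points.
\item In intrinsic dimension at least three, the error is of smaller order than the distance between neighboring hidden points. The spectral bounds of \cite{GGHS} for noiseless data then hold unchanged for noisy data.
\end{enumerate}

Two observations lie behind these results. First, a distribution cannot be symmetric about two different manifolds, because the two reflections would generate a translation along a common normal line. Second, local averages of the residuals from a wrong manifold satisfy an elliptic equation whose unknown is the error in that manifold. The first observation controls the error at large scales, and the second controls it at small scales.

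\subsection{Framework}
As in \cite{GSY}, we observe
\[ y_i=x_i+z_i\in\R^d,\qquad i=1,\dots,n, \]
where the $(x_i,z_i)$ are independent copies of a pair $(X,Z)$, and $X$ lies on an unknown manifold $\M$ of dimension $1\le m<d$. We write $P$ for the law of $Y=X+Z$ and $P_n$ for the empirical measure of the $y_i$. Integrals against these measures are written $P\varphi$ and $P_n\varphi$. The first task is to estimate the hidden distances $\delta(i,j)=|x_i-x_j|$.

Given any dissimilarity $\hat\delta$ and $\veps>0$, form the graph with weights
\[ W(i,j)=\frac{2(m+2)}{\alpha_m\veps^{m+2}n}\mathbf 1\{\hat\delta(i,j)<\veps\}, \]
where $\alpha_m$ is the volume of the unit ball in $\R^m$. Let $\lambda_\ell(\hat\delta,\veps)$ be the $\ell$-th smallest eigenvalue of its unnormalized Laplacian. The second task is to approximate the eigenvalues $\lambda_\ell(\M)$ of $-p^{-1}\operatorname{div}(p^2\nabla\,\cdot\,)$, where $p$ is the density of $X$ on $\M$.

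Let $\N$ be a manifold of reach at least $R$. A point $y$ with $\dist(y,\N)<R$ has a unique nearest point $\pi_\N y$ in $\N$. Its \emph{residual} and its \emph{reflection} are
\[ z_\N(y)=y-\pi_\N y,\qquad \iota_\N y=2\pi_\N y-y. \]
We will choose a manifold $\widehat\M$ about which the sample looks symmetric, and set
\begin{equation}\label{eq:est}
\hat x_i=\pi_{\widehat\M}\,y_i,\qquad \hat\delta(i,j)=|\hat x_i-\hat x_j|.
\end{equation}
The precise criterion is Definition \ref{def:adm} below.

\subsection{Main results}
Fix an integer $k\ge4$ and constants $R,\sigma>0$ and $L\geq1$.

\begin{assumption}\label{a:1}
$\M$ belongs to the class $\MM$ of compact connected $m$-dimensional submanifolds of $B(0,L)$, without boundary and with reach at least $R$, that have the following property. For each $x\in\M$, the manifold agrees in $B(x,1/L)$ with the graph over $x+T_x\M$ of a function whose $C^k$ norm is at most $L$.
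\end{assumption}

\begin{assumption}\label{a:2}
Almost surely $Z\in T_X\M^\perp$ and $|Z|\le\sigma$, where $\sigma<2R/3$. The pairs $(X,Z)$ and $(X,-Z)$ have the same law.
\end{assumption}

Equivalently, $X=\pi_\M Y$, the support of $P$ lies within distance $\sigma$ of $\M$, and $P$ is invariant under $\iota_\M$. Our first result needs nothing more of the noise than that it can be small.

\begin{theorem}\label{thm:id}
Let $\M$ and $\N$ be compact connected $m$-dimensional $C^2$ manifolds without boundary and with reach at least $R$. Suppose that the same law $P$ arises under Assumption \ref{a:2} from both. If $\M\subset\supp P$, then $\M=\N$.

The statement becomes false if $2/3$ is replaced by any larger constant, even for smooth curves in $\R^4$ that both lie in $\supp P$.
\end{theorem}

To obtain rates we quantify the condition on the support.

\begin{assumption}\label{a:3}
On the set $\{y:\dist(y,\M)<1/L\}$, the law $P$ has a density $f\ge1/L$ with $\|f\|_{C^2}\le L$.
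\end{assumption}

This holds for some $L$ whenever the joint density $p(x)p(z|x)$ is positive and $C^2$ near $z=0$. If $p$ is positive and $C^2$, examples include uniform noise on normal balls or ellipsoids and truncated Gaussian noise, with parameters that depend on $x$ in a $C^2$ way. Away from $z=0$ the noise may be singular, and it need only depend measurably on $x$.

Let $\mathcal P$ be the class of models satisfying Assumptions \ref{a:1}--\ref{a:3}. For a confidence parameter $1\le t\le\log n$, put
\begin{equation}\label{eq:rate}
h=\Big(\frac{\log n}{n}\Big)^{\frac1{2k+m-4}},\qquad
\eta_n=\begin{cases}
\sqrt{t/n},& m=1,\\
(\log n)^{3/2}/\sqrt n,& m=2,\\
h^{k-1},& m\ge3.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:up}
There are constants $C$ and $n_0$, depending only on $m,d,k,R,L,\sigma$, such that the following holds for $n\ge n_0$ and $1\le t\le\log n$. For every model in $\mathcal P$, with probability at least $1-e^{-t}$, the estimator \eqref{eq:est} satisfies
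\[ \max_{i,j}\big|\hat\delta(i,j)-\delta(i,j)\big|\le2\max_i|\hat x_i-x_i|\le C\eta_n. \]
\end{theorem}

This rate is optimal for $m\neq2$, and optimal within a factor $\log n$ for $m=2$.

\begin{theorem}\label{thm:low}
Let $L$ be large enough in terms of $m,d,k,R,\sigma$. Put $\underline\eta_n=n^{-1/2}$ if $m=1$ and $\underline\eta_n=h^{k-1}$ if $m\ge2$. There is $c>0$ such that, for all large $n$, every estimator $\tilde\delta$ satisfies
\[ \sup_{\mathcal P}\ \mathbb P\Big(\max_{i,j}\big|\tilde\delta(i,j)-\delta(i,j)\big|\ge c\,\underline\eta_n\Big)\ge\frac13. \]
\end{theorem}

\begin{remark}\label{rem:fast}
Tilting a normal space by an angle $\theta$ moves the projections by about $\sigma\theta$. One might therefore expect the rate $n^{-(k-1)/(2k+m)}$ for estimating a derivative in regression. The true rate is faster. A bump of height $a$ and width $b$ makes the normal fibers fan out, and this changes the density of the data by order $a/b^2$ rather than $a$. For $m\ge3$ we have
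\begin{equation}\label{eq:spacing}
\eta_n=o(n^{-1/m}),\qquad\text{because}\qquad m(k-1)-(2k+m-4)=(m-2)(k-2)>0.
\end{equation}
\end{remark}

Our last result concerns graphs built from the estimated distances.

\begin{theorem}\label{thm:graph}
Fix a model in $\mathcal P$ with $m\ge2$ in which, as in \cite{GSY}, $\M$ is smooth and oriented and $X$ has a positive $C^2$ density. Take $t=\log n$. Let $r_n=(\log n/n)^{1/m}$ if $m\ge3$ and $r_n=\eta_n$ if $m=2$.
\begin{enumerate}[(i)]
\item For every $\ell$ there are $c,C>0$, depending on $\ell$ and the model, such that with probability at least $1-C/n$,
\[ \big|\lambda_\ell(\hat\delta,\veps)-\lambda_\ell(\M)\big|\le C\Big(\frac{r_n}{\veps}+\veps\Big)\qquad\text{whenever }Cr_n\le\veps\le c. \]
\item Let $m\ge3$ and fix $J\geq1$. The proportion of indices $i$ whose ordered list of $J$ nearest neighbors is the same for $\hat\delta$ and for $\delta$ tends to one in probability.
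\end{enumerate}
\end{theorem}

\begin{remark}
The corresponding bound in \cite{GSY} has an additional term of order $\sigma^{3/2}/\veps$, and it requires $\veps\gtrsim\sigma^{3/2}$. Here $\sigma$ is fixed, and for $m\ge3$ the parameter $\veps$ may be of the order of the connectivity threshold of the hidden cloud.
\end{remark}

\subsection{Related and Future Work}
For centered noise of unknown law, the closest results are \cite{GSY,AL,PS}. Aamari and Levrard \cite{AL} estimate $C^k$ manifolds and their tangent spaces by local polynomials, with bounds that contain a term proportional to $\sigma$. Puchkin and Spokoiny \cite{PS} estimate the hidden points and allow a tangential component in the noise, but require $\sigma\lesssim n^{-2/(3m+8)}$. Ageev and Aizenbud \cite{AA} show that arbitrary noise of size $\sigma$ moves the low graph eigenvalues by $O(\sigma/\veps)$. Local averaging under Gaussian noise is studied in \cite{SWLAW}.

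Consistency at a fixed noise level is known when the form of the noise is prescribed. Genovese, Perone-Pacifico, Verdinelli and Wasserman \cite{GPVW} treat uniform noise on normal balls. Aizenbud and Sober \cite{AS} treat data that are uniform on a tube, and obtain the regression rate of Remark \ref{rem:fast} for tangent spaces. Gaussian noise of any size is treated in \cite{FILN}. Capitao-Miniconi, Gassiat and Leh\'ericy \cite{CGL} allow an unknown noise law, provided that the noise is independent of the signal and splits into two independent blocks of coordinates. Their rates are logarithmic. We know of no earlier result that recovers hidden distances consistently, in a fixed ambient dimension, under noise of fixed size whose law is unknown and location-dependent.

Several of our ingredients have precedents. Estimating a center by minimizing the asymmetry of a sample goes back at least to Schuster and Narvarte \cite{SN}, and we measure asymmetry by kernel discrepancies as in \cite{GBRSS}. Duchamp and Stuetzle \cite{DS} showed that planar principal curves solve a second-order differential equation, and Lemma \ref{lem:local} uses the same mechanism in higher dimensions. Passing from uniqueness to a linear estimate by normalizing a sequence of counterexamples is a standard device in geometric analysis. The comparison of graph eigenvalues in Section \ref{sec:global} is that of \cite{GSY}.

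Our results determine what can be recovered, but they do not give an efficient algorithm: the estimator searches over $\MM$. The constants in Theorem \ref{thm:up} come from a compactness argument, so they are not explicit. They depend on $d$, although the exponents do not. It would be interesting to remove these limitations, to find the exact logarithmic factor for $m=2$, and to learn how much tangential noise the fast rate can tolerate.

\subsection{Outline}
Section \ref{sec:dist} proves the first part of Theorem \ref{thm:id}, defines the estimator and proves Theorem \ref{thm:up}. Section \ref{sec:global} proves Theorem \ref{thm:graph}. Section \ref{sec:sharp} proves Theorem \ref{thm:low} and the sharpness of the constant $2/3$. A compactness lemma for elliptic systems is proved in the Appendix.

\section{Distance Recovery}\label{sec:dist}
In this section $c$ and $C$ denote positive constants that depend only on $m,d,k,R,L,\sigma$, and $n$ is large in terms of these parameters. We write $d_H$ for the Hausdorff distance, and $\N^a$ for the set of points at distance at most $a$ from $\N$.

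\subsection{Geometric Preliminaries}\label{ss:geo}

\subsubsection{The Reach}
Let $\N$ have reach at least $R$, and let $\nu$ be a unit normal at $x\in\N$. Then $\pi_\N(x+\lambda\nu)=x$ for $|\lambda|<R$ \cite[Theorem 4.8]{F}. Hence the open balls $B(x\pm R\nu,R)$ miss $\N$, the second fundamental form is bounded by $1/R$, and
\begin{equation}\label{eq:ball}
\dist(x+\lambda\nu,\N)\ge\min\{|\lambda|,2R-|\lambda|\}.
\end{equation}
By the Arzel\`a--Ascoli theorem and \cite[Theorem 4.13]{F}, every sequence in $\MM$ has a subsequence that converges in $d_H$, and locally in $C^3$, to a compact connected $C^3$ manifold of reach at least $R$. The projections converge uniformly on the $3R/4$-neighborhood of the limit. We write $\overline\MM$ for the set of these limits.

\subsubsection{Charts}
Fix a reference manifold $\M_*\in\overline\MM$ and a point $x\in\M_*$. The \emph{chart at $x$} is the system of coordinates $(u,\zeta)\in T_x\M_*\times T_x\M_*^\perp\cong\R^m\times\R^{d-m}$ with origin $x$. Manifolds of reach at least $R$ that are close in $d_H$ have close tangent spaces. By the implicit function theorem, there are therefore constants $r_0,c_0>0$ with the following property. Every $\N\in\MM$ with $d_H(\N,\M_*)\le c_0$ meets the cylinder $\{|u|,|\zeta|<r_0\}$ in the graph of a function $g$ with
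\[ |g|\le r_0/2,\qquad |Dg|\le1/4,\qquad \|g\|_{C^k}\le C. \]
We call such a manifold \emph{nearby}. We take $c_0\le\min\{r_0,\sigma\}/8$ and will decrease it further. By interpolation, the graph functions of nearby manifolds are uniformly close in $C^1$ to that of $\M_*$ when $c_0$ is small.

The normal vectors at $(u,g(u))$ are $z=(-Dg(u)^Ts,s)$ with $s\in\R^{d-m}$. Thus the normal fibers are parametrized by
\[ \Psi_g(u,s)=\big(u-Dg(u)^Ts,\ g(u)+s\big). \]
The Jacobian determinant of $\Psi_g$ is $\det J_g$, where
\begin{equation}\label{eq:J}
J_g(u,s)=I+Dg^TDg-s\cdot D^2g\ \ge\ (1-|z|/R)\,I\qquad\text{for }|z|<R.
\end{equation}
The inequality is the bound on the second fundamental form. In particular, $\pi_\N$ has uniformly bounded first and second derivatives on $\N^{3R/4}$ for $\N\in\MM$.

We measure the difference between two nearby manifolds by
\[ \rho(\N,\N')=\sup\big\{|\pi_\N y-\pi_{\N'}y|:\dist(y,\N')\le\sigma\big\}. \]

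\begin{lemma}\label{lem:proj}
Let $\N,\N'$ be nearby, with graph functions $\tilde g,g$, and let $w=\tilde g-g$. Let $|u|\le r_0/2$ and put $\omega=|w(u)|+|Dw(u)|$.
\begin{enumerate}[(i)]
\item If $y=\Psi_{\tilde g}(u,s)$ and $|y-(u,\tilde g(u))|\le2R/3$, then
\[ \pi_\N y-\pi_{\N'}y=(\xi,\ Dg\,\xi+w)+O(\omega^2),\qquad \xi=J_g^{-1}\big(Dw^Ts-Dg^Tw\big), \]
with all functions evaluated at $(u,s)$. For $s=0$, the main term is the orthogonal projection of $(0,w)$ on the normal space of $\N'$.
\item $\omega\le C\rho(\N,\N')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $y_0=\Psi_g(u,s)$, so that $y-y_0=(-Dw^Ts,w)$. If $c_0$ is small, then so is $\omega$, and the segment from $y_0$ to $y$ stays within $3R/4$ of $\N'$. Differentiating the identity $\pi_{\N'}\Psi_g(u,s)=(u,g(u))$ gives
\[ D\pi_{\N'}(y_0)(v_1,v_2)=(\xi',Dg\,\xi'),\qquad \xi'=J_g^{-1}(v_1+Dg^Tv_2). \]
Since $\pi_\N y=\pi_{\N'}y_0+(0,w)$, Taylor's formula gives (i).

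If $|s|\le\sigma/4$, then $\dist(y,\N')\le\sigma$. Taking $s=0$ in (i) gives $|w|\le C(\rho+\omega^2)$. Taking $|s|=\sigma/4$ then gives the same bound for $|Dw|$. As $\omega$ is small, (ii) follows.
\end{proof}

\subsection{Two Reflections}

\begin{proof}[Proof of the first part of Theorem \ref{thm:id}]
The set $S=\supp P$ lies in $\M^\sigma\cap\N^\sigma$ and is invariant under both reflections. Let $x$ maximize $\dist(\cdot,\N)$ on $\M$, and let $a$ be the maximum. Since $x\in S$, we have $a\le\sigma$. Suppose that $a>0$, and write $x'=\pi_\N x=x+a\nu$. The unit vector $\nu$ is normal to $\N$ at $x'$. The gradient of $\dist(\cdot,\N)$ at $x$ is $-\nu$, so by maximality $\nu$ is also normal to $\M$ at $x$.

Let $o$ be either $x$ or $x'$. Since $2R-2\sigma>\sigma$, inequality \eqref{eq:ball} and the invariance of $S$ give the implication
\begin{equation}\label{eq:impl}
o+\lambda\nu\in S,\quad|\lambda|\le2\sigma\qquad\Longrightarrow\qquad|\lambda|\le\sigma,\quad o-\lambda\nu\in S.
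\end{equation}
Let $I=\{\lambda\in[0,\sigma]:x+\lambda\nu\in S\}$, which contains $0$, and take $\lambda\in I$. By \eqref{eq:impl} at $x$, the point $x-\lambda\nu=x'-(\lambda+a)\nu$ is in $S$. By \eqref{eq:impl} at $x'$, we get $\lambda+a\le\sigma$ and $x+(\lambda+2a)\nu\in S$. By \eqref{eq:impl} at $x$ again, $\lambda+2a\in I$. This is impossible because $I$ is bounded.

Hence $a=0$ and $\M\subset\N$. The dimensions agree, so $\M$ is open and closed in $\N$. Therefore $\M=\N$.
\end{proof}

\subsection{The Estimator}
Let $\HH$ be the Sobolev space $H^{d+2}_0(B(0,1))$ of functions on $\R^d$, extended by zero. Let $K_x\in\HH$ represent evaluation at $x$. By Sobolev embedding, $x\mapsto K_x$ is bounded and Lipschitz, and it vanishes for $|x|\ge1$.

Fix a nonnegative $\chi\in C_c^\infty((-1,1))$ with $\chi(0)=1$. Fix also a constant $0<\tau\le\min\{1/L,\sigma\}/4$, to be chosen in Lemma \ref{lem:local}; we assume $c_0\le\tau$. Put $L_1=L+R$ and $\sigma_1=\sigma/2+R/3$, so that $\sigma<\sigma_1<2R/3$. For $\N\in\MM$ define
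\begin{align*}
V^\N(y)&=K_{y/L_1}-K_{\iota_\N y/L_1}\in\HH,\\
U^\N_{b,v}(y)&=\chi\big(|z_\N(y)|^2/\tau^2\big)\,z_\N(y)\otimes K_{(\pi_\N y-v)/b}\in\R^d\otimes\HH,
\end{align*}
where $U^\N_{b,v}=0$ outside $\N^\tau$. Throughout this section, $b$ ranges over the powers of two in $[h,1]$, and $v$ ranges over the points of the grid $\frac{b}{4d}\mathbb Z^d$ in $B(0,L+1)$.

\begin{definition}\label{def:adm}
Let $\Theta$ be the constant in Proposition \ref{prop:samp}. A manifold $\N\in\MM$ is \emph{admissible} if
\begin{enumerate}[(a)]
\item $\dist(y_i,\N)<\sigma_1$ for all $i$;
\item $\|P_nV^\N\|<\Theta\sqrt{t/n}$;
\item $\|P_nU^\N_{b,v}\|<\Theta\sqrt{b^m(t+\log(1/b))/n}$ for all $b$ and $v$.
\end{enumerate}
The estimator $\widehat\M$ is any admissible manifold. If there is none, we set $\hat x_i=y_i$.
\end{definition}

Condition (b) says that the sample resembles its own reflection. Condition (c) says that local averages of the small residuals vanish, up to sampling error, at every scale above $h$. Admissibility is an open condition for $d_H$. A measurable choice of $\widehat\M$ is therefore given by the first admissible member of a countable dense subset of $\MM$.

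\subsection{Local Distributions of the Residuals}
We write $\B^\gamma$ for the Besov space $B^\gamma_{\infty,1}(\R^m)$. Its norm is $\sum_{j\ge0}2^{j\gamma}\|\Pi_jF\|_\infty$, where the $\Pi_j$ are the Littlewood--Paley projections.

Work in a chart for which the true manifold $\M$ is nearby, with graph function $g$. Let $\N$ be nearby, with graph function $\tilde g$, and define
\[ F[\tilde g](u)=\int_{\R^{d-m}}s\;\chi\Big(\frac{|s|^2+|D\tilde g(u)^Ts|^2}{\tau^2}\Big)\,f\big(\Psi_{\tilde g}(u,s)\big)\det J_{\tilde g}(u,s)\,ds. \]
For small $c_0$, this evaluates $f$ only where Assumption \ref{a:3} applies. The same is true for convex combinations of $g$ and $\tilde g$. Let $\kappa$ be the constant of Lemma \ref{lem:ell} in the Appendix.

\begin{lemma}\label{lem:local}
If $\tau$, and then $c_0$, are chosen small enough, the following hold on $B(0,r_0/2)$.
\begin{enumerate}[(i)]
\item With $w=\tilde g-g$,
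\[ F[\tilde g]=-\mu\,\big(\Delta w+a_2D^2w+a_1Dw+a_0w\big), \]
where $\mu\in[c,C]$ is a number, $\|a_2\|_{C^2}+\|a_1\|_{C^1}+\|a_0\|_{C^1}\le C$, and $|a_2(0)|\le\kappa$.
\item For every $\theta\in C_c^\infty(B(0,r_0/2))$,
\[ \|\theta F[\tilde g]\|_{\B^{-1}}\le C_\theta\Big(\sum_bb^{1-m}\max_v\|PU^\N_{b,v}\|+h\|w\|_{C^2}\Big). \]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s_\N(y)$ be the $\zeta$-component of $z_\N(y)$. For a continuous function $\varphi$ with compact support in the cylinder, the change of variables $y=\Psi_{\tilde g}(u,s)$ gives
\begin{equation}\label{eq:cov}
P\Big[\chi(|z_\N|^2/\tau^2)\,s_\N\;\varphi\circ\pi_\N\Big]=\int\varphi\big(u,\tilde g(u)\big)F[\tilde g](u)\,du.
\end{equation}
For $\N=\M$ the left side vanishes by symmetry. Hence $F[g]=0$.

(i) We can write $F[\tilde g](u)=\mathcal F(u,\tilde g,D\tilde g,D^2\tilde g)$. Here $\mathcal F(u,\zeta,G,H)$ is a polynomial in $H$ whose coefficients have bounded $C^2$ norm in $(u,\zeta,G)$. Express $F[\tilde g]-F[g]$ as the integral of the derivative of $\mathcal F$ along the segment from $g$ to $\tilde g$. This gives a linear differential expression in $w$. The $2$-jets of $g$ and $\tilde g$ are bounded in $C^2$, because $k\ge4$. So the leading coefficient is bounded in $C^2$ and the others in $C^1$.

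Put $c_\tau=(d-m)^{-1}\int|s|^2\chi(|s|^2/\tau^2)\,ds$. For $|H|\le C$,
\begin{align*}
\partial_H\mathcal F(0,0,0,H)\dot H&=-\int s\,\chi(|s|^2/\tau^2)\,f(0,s)\,\tr\big(\operatorname{adj}(I-s\cdot H)\,(s\cdot\dot H)\big)\,ds\\
&=-c_\tau f(0,0)\big(\tr\dot H+O(\tau)|\dot H|\big).
\end{align*}
The trace of $\dot H$ is taken componentwise. By Assumption \ref{a:3}, the constant in $O(\tau)$ is independent of $\tau$. Take $\mu=c_\tau f(0,0)$, and fix $\tau$ so that the term $O(\tau)$ is at most $\kappa/2$. The values and first derivatives of $g$ and $\tilde g$ at $0$ tend to zero with $c_0$. Hence $|a_2(0)|\le\kappa$ for small $c_0$.

(ii) Let $\phi\ge0$ be smooth, with integral one and support in $B(0,1/8)\subset\R^m$. Put $\phi_b=b^{-m}\phi(\cdot/b)$. The Fourier transform of $\phi$ has no zero in $B(0,4)$. Dividing by it shows that $\|\Pi_jF\|_\infty\le C\|\phi_b*F\|_\infty$ whenever $b\le2^{-j}$. Therefore
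\[ \|\theta F[\tilde g]\|_{\B^{-1}}\le C\sum_{h\le b\le r_0/4}b\,\big\|\phi_b*(\theta F[\tilde g])\big\|_\infty+Ch\|\theta F[\tilde g]\|_\infty. \]
The last term is controlled by (i).

To bound the convolution at a point $u_0$ of its support, choose a grid point $v$ within $b/8$ of $(u_0,\tilde g(u_0))$. The graph of $\tilde g$ over $B(u_0,b/8)$ lies in $B(v,b/2)$, and $B(v,b)$ lies in the cylinder. Let $\varphi(u,\zeta)$ be the product of $\phi((u_0-u)/b)\,\theta(u)$ with a standard cutoff that is supported in $B(v,b)$ and equals one on $B(v,b/2)$. Then $\|\varphi(v+b\,\cdot)\|_\HH\le C_\theta$. By \eqref{eq:cov}, the convolution at $u_0$ has norm at most $C_\theta b^{-m}\|PU^\N_{b,v}\|$.
\end{proof}

\subsection{Bounding the Sampling Error}
We use Bernstein's inequality in Hilbert space \cite{Pi} in the following form. If $\|G\|\le M$ holds $P$-almost surely and $P(G\ne0)\le q$, then with probability at least $1-2e^{-\lambda}$,
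\begin{equation}\label{eq:bern}
\|(P_n-P)G\|\le CM\big(\sqrt{q\lambda/n}+\lambda/n\big).
\end{equation}

\begin{proposition}\label{prop:samp}
There are constants $\Theta,C,\beta>0$ such that, for every model in $\mathcal P$, the following hold with probability at least $1-e^{-t}$.
\begin{enumerate}[(i)]
\item $\M$ is admissible, and $\|(P_n-P)K_{y/L_1}\|\le\Theta\sqrt{t/n}$.
\item For all $\N\in\MM$ with $d_H(\N,\M)\le c_0$, and all $b$ and $v$,
\[ \big\|(P_n-P)(U^\N_{b,v}-U^\M_{b,v})\big\|\le Cn^{-\beta}b^{m-1}\big(\rho(\N,\M)+h^{k-1}\big). \]
\end{enumerate}
\end{proposition}

\begin{proof}
For $\N$ as in (ii), the function $U^\N_{b,v}$ vanishes outside the set
\[ S^\N_{b,v}=\{y\in\N^{2\tau}:|\pi_\N y-v|\le2b\}. \]
This set has volume at most $Cb^m$ and lies in $\M^{3\tau}$. Hence $P(S^\N_{b,v})\le Cb^m$.

(i) By symmetry, $PV^\M=0$ and $PU^\M_{b,v}=0$. Apply \eqref{eq:bern} to $V^\M$ and to $K_{y/L_1}$ with $\lambda=t+C$. Apply it to $U^\M_{b,v}$ with $\lambda=t+(d+1)\log(1/b)+C$, which is at most $nb^m$ because $nh^m=h^{4-2k}\log n$. There are at most $Cb^{-d}$ grid points at scale $b$. By a union bound, (i) holds for a suitable $\Theta$ outside an event of probability $e^{-t}/2$.

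(ii) Let $\nu=n^{-\beta}h^{k-1}$, with $\beta$ to be chosen. Fix $b$ and $v$, and omit them from the notation. Take the charts of $\M$ at the points of an $r_0/4$-net of bounded cardinality. Every point of $\N$ has $|u|\le r_0/2$ in one of these charts.

In each chart, consider the graph functions on the set $\{|u|\le r_0/2,\ |u-u(v)|\le b\}$. Cover this set by $Cb^m\nu^{-m/(k-1)}$ cubes of side $\nu^{1/(k-1)}\le b$. In each cube, round the coefficients of a Taylor polynomial of degree $k-1$ to multiples of $\nu$. The rounded coefficients split the manifolds $\N$ into at most
\[ \exp\big(Cb^m\nu^{-m/(k-1)}\log n\big) \]
classes. Within a class, the graph functions differ by at most $C\nu$ in $C^1$ on the sets above. In each class choose a representative $\N'$ such that $\rho(\N',\M)\le\rho(\N,\M)+\nu$ for every member $\N$.

If $U^\N(y)$ or $U^{\N'}(y)$ is nonzero, Lemma \ref{lem:proj}(i) gives $|\pi_\N y-\pi_{\N'}y|\le C\nu$. Also, $U^\N(y)$ is a $C/b$-Lipschitz function of $\pi_\N y$. Hence, on $\M^\sigma$,
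\begin{equation}\label{eq:two}
\|U^\N-U^{\N'}\|\le\frac{C\nu}{b}\,\mathbf 1_{S^{\N'}},\qquad
\|U^{\N'}-U^\M\|\le\frac{C\rho(\N',\M)}{b}\,\mathbf 1_{S^{\N'}\cup S^\M}.
\end{equation}
Apply \eqref{eq:bern} to $\mathbf 1_{S^{\N'}}$ and to $U^{\N'}-U^\M$, with $\lambda=C'b^m\nu^{-m/(k-1)}\log n$. For large $C'$, the resulting bounds hold for all representatives, all $b$ and all $v$, outside an event of probability $1/(2n)\le e^{-t}/2$. For small $\beta$,
\[ \frac{\lambda}{nb^m}=C'n^{\beta m/(k-1)}h^{2k-4}\le n^{-2\beta}. \]
Thus $P_n(S^{\N'})\le Cb^m$ and $\|(P_n-P)(U^{\N'}-U^\M)\|\le Cn^{-\beta}b^{m-1}\rho(\N',\M)$. The first bound in \eqref{eq:two} gives $\|(P_n-P)(U^\N-U^{\N'})\|\le C\nu b^{m-1}$. Adding these estimates proves (ii).
\end{proof}

We record a consequence. Summing over the scales and using \eqref{eq:rate},
\begin{equation}\label{eq:sum}
h^{k-1}+\sqrt{t/n}+\sum_bb^{1-m/2}\sqrt{\frac{t+\log(1/b)}{n}}\le C\eta_n.
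\end{equation}
Indeed, the sum is dominated by its coarsest scale for $m=1$ and by its finest scale for $m\ge3$, and it has $O(\log n)$ terms for $m=2$. Since $PU^\M=0$, we have
\[ PU^\N=P_nU^\N-P_nU^\M-(P_n-P)(U^\N-U^\M). \]
So on the event of Proposition \ref{prop:samp}, every admissible $\N$ with $d_H(\N,\M)\le c_0$ satisfies
\begin{equation}\label{eq:pop}
\sum_bb^{1-m}\max_v\|PU^\N_{b,v}\|\le C\eta_n+Cn^{-\beta}(\log n)\,\rho(\N,\M).
\end{equation}

\subsection{Bounding the Geometric Error}
We have $x_i=\pi_\M y_i$ and $y_i\in\M^\sigma$. Hence Theorem \ref{thm:up} follows from Proposition \ref{prop:samp} and the next, deterministic, statement.

\begin{proposition}\label{prop:det}
There are $C$ and $n_0$ such that the following holds for $n\ge n_0$, $1\le t\le\log n$ and every model in $\mathcal P$. If a sample in $\M^\sigma$ satisfies the conclusions of Proposition \ref{prop:samp}, then every admissible $\N$ has $d_H(\N,\M)\le c_0$ and $\rho(\N,\M)\le C\eta_n$.
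\end{proposition}

\begin{proof}
Suppose not. Then, along a sequence $n\to\infty$, there are models with manifolds $\M_n$ and laws $Q_n$, parameters $t_n$, samples as in the statement with empirical measures $P_n$, and admissible manifolds $\N_n$, with the following property. Either $d_H(\N_n,\M_n)>c_0$ for all $n$, or
\[ \rho_n:=\rho(\N_n,\M_n)\quad\text{satisfies}\quad\rho_n/\eta_n\to\infty. \]
We pass to subsequences without relabeling.

\smallskip\noindent\emph{Step 1: the two manifolds have the same limit.}
We may assume that $\M_n\to\M$ and $\N_n\to\N$ in $\overline\MM$, and that $Q_n\to P$ weakly. By Proposition \ref{prop:samp}(i), $P_n\to P$ weakly as well. Since the projections converge uniformly, $P$ is supported in $\M^\sigma$ and invariant under $\iota_\M$. Conditions (a) and (b) show in the same way that $P$ is supported in $\N^{\sigma_1}$ and invariant under $\iota_\N$. The lower bound in Assumption \ref{a:3} gives $\M\subset\supp P$.

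Theorem \ref{thm:id}, with $\sigma_1$ in place of $\sigma$, now gives $\N=\M$. The first alternative is thus excluded, and we have
\[ \rho_n\to0,\qquad \eta_n=o(\rho_n). \]

\smallskip\noindent\emph{Step 2: the normalized difference converges.}
Take a chart of $\M$ at any point. Let $g_n$, $\tilde g_n$ and $g$ be the graph functions of $\M_n$, $\N_n$ and $\M$, and put $w_n=(\tilde g_n-g_n)/\rho_n$. By Lemma \ref{lem:proj}(ii), $w_n$ is bounded in $C^1(B(0,r_0/2))$. Its $C^k$ norm is at most $C/\rho_n$, so interpolation and \eqref{eq:sum} give
\[ h\|w_n\|_{C^2}\le C\,(h^{k-1}/\rho_n)^{1/(k-1)}\to0. \]
Apply Lemma \ref{lem:local} to the $n$-th model. Part (ii) and \eqref{eq:pop} show that $\theta F[\tilde g_n]/\rho_n\to0$ in $\B^{-1}$ for every cutoff $\theta$. By part (i), the functions $w_n$ then satisfy the hypotheses of Lemma \ref{lem:ell}. So a subsequence converges in $C^1$, near the origin of the chart, to a $C^2$ function $w$.

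Cover $\M$ by finitely many such neighborhoods. Lemma \ref{lem:proj}(i) shows that
\[ W_n=\frac{\pi_{\N_n}-\pi_{\M_n}}{\rho_n} \]
converges uniformly on $\M^{\sigma_1}$ to a vector field $W$, which is given in each chart by
\begin{equation}\label{eq:W}
W\big(\Psi_g(u,s)\big)=(\xi,\ Dg\,\xi+w),\qquad \xi=J_g^{-1}\big(Dw^Ts-Dg^Tw\big).
\end{equation}
This field is $C^1$, since $w$ is $C^2$ and $g$ is $C^3$. By the definition of $\rho_n$, it does not vanish identically. Nor does it vanish identically on $\M$. Otherwise $(0,w)$ would be tangent to $\M$ in every chart, which forces $w=0$ and hence $W=0$.

\smallskip\noindent\emph{Step 3: the limit generates a flow that preserves $P$.}
Both $\M_n$ and $\N_n$ satisfy condition (b). So for $\varphi\in C_c^\infty(B(0,L_1))$,
\[ \big|P_n(\varphi\circ\iota_{\N_n}-\varphi\circ\iota_{\M_n})\big|\le C_\varphi\sqrt{t_n/n}=o(\rho_n). \]
We have $\iota_{\N_n}-\iota_{\M_n}=2\rho_nW_n$. Dividing by $2\rho_n$ and passing to the limit gives $P[(\nabla\varphi\circ\iota_\M)\cdot W]=0$.

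Fix $\sigma_2\in(\sigma,\sigma_1)$, and let $G$ be a compactly supported $C^1$ field that equals $W\circ\iota_\M$ on $\M^{\sigma_2}$. Since $P$ is invariant under the involution $\iota_\M$,
\[ P[G\cdot\nabla\varphi]=0. \]
By approximation this holds for all $\varphi\in C^1(\R^d)$. If $\Phi_\lambda$ is the flow of $G$, then
\[ \frac{d}{d\lambda}P[\varphi\circ\Phi_\lambda]=P[G\cdot\nabla(\varphi\circ\Phi_\lambda)]=0. \]
So the flow preserves $P$, and therefore it preserves $\supp P$.

\smallskip\noindent\emph{Step 4: one orbit leaves the support.}
Let $x$ maximize $|W|$ on $\M$, so that $W(x)\ne0$. After passing to a further subsequence, \eqref{eq:W} holds in the chart at $x$. In that chart $g(0)=0$ and $Dg(0)=0$. Therefore
\[ W(x)=(0,w(0)),\qquad |W(u,g(u))|^2=|w(u)|^2+O(|u|^2). \]
By maximality, $Dw(0)^Tw(0)=0$. Formula \eqref{eq:W} then gives $\xi=0$ when $u=0$ and $s$ is a multiple of $w(0)$. Thus $G=W(x)$ on the normal segment $\{x+\lambda W(x):|\lambda W(x)|\le\sigma_2\}$. The flow carries the point $x\in\supp P$ along this segment to distance $\sigma_2$ from $\M$. This contradicts $\supp P\subset\M^\sigma$.
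\end{proof}

\section{From Recovered Distances to Global Estimates}\label{sec:global}
In this section we prove Theorem \ref{thm:graph}. Constants may depend on the model and on $\ell$. We use the following result for noiseless data. It combines the spectral and transport estimates of \cite{GGHS}, in the form recalled in \cite{GSY}.

\begin{theorem}[\cite{GGHS}]\label{thm:clean}
Let $\M$ and the density of $X$ be as in Theorem \ref{thm:graph}. Let $r_n'=(\log n/n)^{1/m}$ for $m\ge3$ and $r_n'=(\log n)^{3/4}/\sqrt n$ for $m=2$. With probability at least $1-C/n$,
\[ |\lambda_\ell(\delta,\veps)-\lambda_\ell(\M)|\le C(r_n'/\veps+\veps)\qquad\text{whenever }Cr_n'\le\veps\le c. \]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:graph}]
By Theorem \ref{thm:up}, with probability at least $1-1/n$ we have $|\hat\delta-\delta|\le\eta:=C\eta_n$ for all pairs.

(i) For $\veps>\eta$ we have $\mathbf 1\{\delta<\veps-\eta\}\le\mathbf 1\{\hat\delta<\veps\}\le\mathbf 1\{\delta<\veps+\eta\}$. The quadratic form of a graph Laplacian increases with the weights. So the min-max principle gives, as in \cite[Section 3]{GSY},
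\[ \Big(1-\frac\eta\veps\Big)^{m+2}\lambda_\ell(\delta,\veps-\eta)\le\lambda_\ell(\hat\delta,\veps)\le\Big(1+\frac\eta\veps\Big)^{m+2}\lambda_\ell(\delta,\veps+\eta). \]
By \eqref{eq:spacing} and the definition of $r_n$, we have $\eta+r_n'\le Cr_n$. The claim now follows from Theorem \ref{thm:clean}.

(ii) Fix $M\geq1$ and put $r=Mn^{-1/m}$. Call $i$ \emph{good} if two conditions hold. First, $B(x_i,r)$ contains at least $J$ other hidden points. Second, the distances from $x_i$ to the other hidden points in $B(x_i,2r)$ differ pairwise by more than $2\eta$. For large $n$ we have $2\eta<r$, and then the two neighbor lists of a good index agree.

Given $x_i$, the number of other points in $B(x_i,r)$ is binomial with mean at least $cM^m$. So the limit superior of the probability that the first condition fails tends to zero as $M\to\infty$. A shell around $x_i$ of width $4\eta$ and radius at most $3r$ has probability at most $Cr^{m-1}\eta$. So the second condition fails with probability at most
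\[ Cn^2r^m\cdot r^{m-1}\eta=CM^{2m-1}n^{1/m}\eta, \]
which tends to zero by \eqref{eq:spacing}. Apply Markov's inequality to the proportion of indices that are not good, and let $n\to\infty$ and then $M\to\infty$.
\end{proof}

\section{Optimality}\label{sec:sharp}

\subsection{The Rate}

\begin{proof}[Proof of Theorem \ref{thm:low}]
\emph{The models.} Let $\M_0$ be an $m$-sphere of radius $2R$. Let $\gamma>0$ be a small constant. For $m\ge2$ put $b=h$ and $a=\gamma h^k$. For $m=1$ let $b$ be a small constant, and put $a=\gamma b^{3/2}n^{-1/2}$. Then $a/b^2\to0$, and
\begin{equation}\label{eq:info}
nb^{m-4}a^2=\gamma^2\log n\quad(m\ge2),\qquad nb^{m-4}a^2=\gamma^2\quad(m=1).
\end{equation}
Choose $N\ge cb^{-m}$ points of $\M_0$ at mutual distances at least $10b$. Let $\phi\in C_c^\infty(B(0,1))$ satisfy $|\phi|\le1$, with $\phi(u)=u_1$ for $|u|\le1/2$. Let $e\in\R^{d-m}$ be a unit vector. Define $\M_l$ by adding $w(u)=a\phi(u/b)e$ to the graph function of $\M_0$ in the chart at the $l$-th point.

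On $\M_0$ let $X$ be uniform, and on $\M_l$ let it be the image of the uniform law under this deformation. In all cases let $Z$ have density proportional to $(\sigma^2-|z|^2)_+^2$ on the normal space. The law $Q_l$ of $Y$ then has density
\[ f_l(y)=q_l(y)\,\big(\sigma^2-d_l(y)^2\big)_+^2,\qquad d_l=\dist(\cdot,\M_l). \]
Here $q_l$ is a constant multiple of the density of $X$, divided by the Jacobian of the normal map. By \eqref{eq:J}, $q_l$ is bounded below and bounded in $C^2$, and
\begin{equation}\label{eq:ratio}
q_l/q_0=1+O(a/b^2),\qquad |d_l-d_0|\le a.
\end{equation}
The deformations are bounded in $C^k$ and tend to zero in $C^2$. So the reach of $\M_l$ is at least $R$ for large $n$ \cite[Theorem 4.19]{F}, and all these models belong to $\mathcal P$ if $L$ is large.

\emph{The models are hard to distinguish.} The laws $Q_l$ and $Q_0$ agree outside the union $S_l$ of the normal fibers of $\M_0$, of radius $R$, over the $l$-th cap $\{|u|<b\}$. The sets $S_l$ are disjoint, and $Q_l(S_l)=Q_0(S_l)\asymp b^m$. Let $S_l'=S_l\cap\{d_0\le\sigma-a\}$. Then $Q_l(S_l\setminus S_l')\le Cb^ma^3$.

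Define $\tilde Q_l$ by deleting this mass from $Q_l$, and restoring total mass one by a factor $1+O(a^3)$ on $S_l'$. By \eqref{eq:info}, $nb^ma^3\to0$. So the total variation distance between $Q_l^{\otimes n}$ and $\tilde Q_l^{\otimes n}$ tends to zero.

Let $\xi_l=d\tilde Q_l/dQ_0-1$. It has mean zero and is supported in $S_l$. It equals $-1$ on $S_l\setminus S_l'$, a set of $Q_0$-measure at most $Cb^ma^3$. On $S_l'$, \eqref{eq:ratio} gives $|\xi_l|\le Ca/b^2+Ca/(\sigma-d_0)$. Therefore $Q_0\xi_l^2\le Cb^{m-4}a^2$. Since the supports are disjoint, the chi-square divergence of $N^{-1}\sum_l\tilde Q_l^{\otimes n}$ from $Q_0^{\otimes n}$ equals
\[ \frac1{N^2}\sum_l\big((1+Q_0\xi_l^2)^n-1\big)\le\frac{\exp(Cnb^{m-4}a^2)-1}{N}. \]
For $m\ge2$, $N$ grows like a power of $n$. By \eqref{eq:info}, in every dimension we can fix $\gamma$ so small that $N^{-1}\sum_lQ_l^{\otimes n}$ is within $1/10$ of $Q_0^{\otimes n}$ in total variation for large $n$.

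\emph{The hidden distances differ.} Under $Q_l$, use the coordinates $(u,s)$ associated with $\M_l$, and let $e_1$ be the first basis vector of $\R^m$. With probability tending to one, the sample contains a point $y_i$ with $|u|\le b/4$ and $s\cdot e\ge\sigma/4$, and a point $y_j$ with $|u-2be_1|\le b/4$. The point $y_j$ has the same projection on $\M_l$ and on $\M_0$.

On the cap, the graph function of the sphere has $Dg=O(b)$, and $J_g$ is within $O(b)$ of a multiple of the identity by a factor in $[1/2,3/2]$. So Lemma \ref{lem:proj}(i) gives
\[ \pi_{\M_l}y_i-\pi_{\M_0}y_i=\frac ab\big(\lambda e_1+O(b)\big),\qquad \sigma/6\le\lambda\le2\sigma. \]
The chord from $\pi_{\M_l}y_i$ to $\pi_{\M_l}y_j$ has length of order $b$, which is much larger than $a/b$. It makes an angle of at most $\pi/4$ with $e_1$. For small $b$, it follows that
\[ \Big||\pi_{\M_l}y_i-\pi_{\M_l}y_j|-|\pi_{\M_0}y_i-\pi_{\M_0}y_j|\Big|\ge c'a/b\ge2c\,\underline\eta_n. \]

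Given $\tilde\delta$, reject $Q_0$ if some $\tilde\delta(i,j)$ differs from $|\pi_{\M_0}y_i-\pi_{\M_0}y_j|$ by at least $c\,\underline\eta_n$. Under $Q_0$, rejection means that the error of $\tilde\delta$ is at least $c\,\underline\eta_n$. Under $Q_l$, acceptance implies the same, except with probability $o(1)$. The probability of rejection under $Q_0$ and the average probability of acceptance under the $Q_l$ sum to at least $9/10$. The theorem follows.
\end{proof}

\subsection{The Noise Level}

\begin{proof}[Proof of the second part of Theorem \ref{thm:id}]
Let $N$ be a large integer, and let the circle act on $\mathbb C^2=\R^4$ by
\[ G_\theta(\zeta_1,\zeta_2)=(e^{i\theta}\zeta_1,\ e^{iN\theta}\zeta_2). \]
Define an odd increasing function $\psi$ by $e^{i\psi(\beta)}=(2e^{i\beta}-1)/(2-e^{i\beta})$. It has $\psi(0)=0$ and $\psi'(0)=3$. Given a small $\gamma>0$, define $\beta,\Lambda>0$ by
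\[ N\psi(\beta)+\psi(\gamma)=2\pi,\qquad N\Lambda^2\sin\gamma=\sin\beta. \]
Let $\M$ and $\N$ be the orbits of $x=(1,\Lambda)$ and $x'=(e^{i\beta},\Lambda e^{-i\gamma})$. They are congruent smooth closed curves.

The second equation says that $x'-x$ is normal to $\M$ at $x$. Since the generator of the action is skew-symmetric, $x'-x$ is also normal to $\N$ at $x'$. The first equation gives $G_{\psi(\beta)}(2x-x')=2x'-x$. So the points $2x-x'$ and $2x'-x$ lie on a common third orbit.

Let $\theta$ be uniform on the circle, and let $\lambda$ be independent and uniform on $\{-1,0,1\}$. Then
\[ G_\theta\big(x+\lambda(x'-x)\big)\qquad\text{and}\qquad G_\theta\big(x'+\lambda(x'-x)\big) \]
have the same law, namely the equal mixture of the uniform laws on the three orbits. Its support contains $\M$ and $\N$. It arises from each of them by adding symmetric normal noise bounded by $|x'-x|$.

Now let $\gamma\to0$. Then $\Lambda\to\infty$, $\Lambda\gamma\to0$, and $|x'-x|\to2\sin\big(\frac12\psi^{-1}(2\pi/N)\big)$. The reach of a closed curve is the smaller of its least radius of curvature and half the length of its shortest doubly normal chord; see \cite{AKCMRW}. The curvature of $\M$ tends to zero. The squared chord length
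\[ |G_\theta x-x|^2=4\sin^2(\theta/2)+4\Lambda^2\sin^2(N\theta/2) \]
has no critical point with $0<|\theta|<\pi/N$. Its minimum over $\pi/N\le|\theta|\le\pi$ is a critical value and tends to $4\sin^2(\pi/N)$. So the reach tends to $\sin(\pi/N)$.

The limiting ratio of noise level to reach therefore tends to $2/3$ as $N\to\infty$. Finally, $x'-x$ is a nonzero normal vector shorter than the reach. Hence $x'\notin\M$, and $\N\ne\M$.
\end{proof}

\begin{remark}
The condition $\M\subset\supp P$ cannot be dropped, however small the noise. With the same action, take a small $s>0$ and define $\beta>0$ by $N\beta^2\sin(2Ns)=\sin(2s)$. Put $y=G_s(1,i\beta)$, so that $\bar y=G_{-s}(1,-i\beta)$. With a uniform angle and a uniform sign, $G_\theta(1,\pm i\beta)$ has the same law as $G_\theta(\operatorname{Re}y\pm i\operatorname{Im}y)$. The choice of $\beta$ makes $i\operatorname{Im}y$ normal to the orbit of $\operatorname{Re}y$. So this law is symmetric about the orbits of both $(1,0)$ and $\operatorname{Re}y$. As $s\to0$, the reaches of these distinct curves tend to $1$, and the noise levels tend to $1/N$.
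\end{remark}

\appendix
\section{Compactness for the Elliptic System}
We use three standard facts about the spaces $\B^\gamma=B^\gamma_{\infty,1}(\R^m)$; see \cite[Sections 2.3, 2.5.7 and 2.8.2]{T}. First, $\Delta-1$ is an isomorphism from $\B^{\gamma+2}$ onto $\B^\gamma$. Second, $\|aF\|_{\B^\gamma}\le C_\gamma\|a\|_{C^2}\|F\|_{\B^\gamma}$ for $|\gamma|<2$. Third, there are continuous embeddings
\[ L^\infty\subset\B^{-1/2}\subset\B^{-1},\quad C^{0,1/2}\subset\B^{1/4},\quad \B^1\subset C^1,\quad \B^{3/2}\subset C^{1,1/2},\quad \B^{9/4}\subset C^{2,1/4}. \]

\begin{lemma}\label{lem:ell}
There is $\kappa=\kappa(m,d)>0$ with the following property. Let $B\subset\R^m$ be a ball centered at $0$, and let the functions $w_n\in C^4(B;\R^{d-m})$ be bounded in $C^1$. Put
\[ F_n=\Delta w_n+a_{2,n}D^2w_n+a_{1,n}Dw_n+a_{0,n}w_n, \]
where $a_{2,n}$ is bounded in $C^2$, $a_{1,n}$ and $a_{0,n}$ are bounded in $C^1$, and $|a_{2,n}(0)|\le\kappa$. Suppose that $\theta F_n\to0$ in $\B^{-1}$ for every $\theta\in C_c^\infty(B)$. Then a subsequence of $w_n$ converges in $C^1$, on a neighborhood of $0$, to a $C^2$ function.
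\end{lemma}

\begin{proof}
Apply a fixed dilation, and cut off $a_{2,n}-a_{2,n}(0)$ outside $B(0,3)$. We may then assume that the equation holds on $B(0,3)$, and that $a_{2,n}$ is defined on $\R^m$ with $\|a_{2,n}\|_{C^2}\le2\kappa$. Put
\[ A_n=\Delta-1+a_{2,n}D^2. \]
If $\kappa$ is small, the same Neumann series inverts $A_n:\B^{\gamma+2}\to\B^\gamma$ for $\gamma\in\{-1,-\frac12,\frac14\}$, with bounds independent of $n$. For $\theta\in C_c^\infty(B(0,3))$, the product rule gives
\begin{equation}\label{eq:inv}
\theta w_n=A_n^{-1}(\theta F_n)+A_n^{-1}E_n.
\end{equation}
Here $E_n$ is a linear expression in $w_n$ and $Dw_n$, whose coefficients are bounded in $C^1$ and supported in $\supp\theta$. The first term on the right of \eqref{eq:inv} tends to zero in $\B^1$, and hence in $C^1$.

First take $\theta=1$ on $B(0,2)$. Since $E_n$ is bounded in $L^\infty$, the second term is bounded in $\B^{3/2}$. So on $B(0,2)$, $w_n$ is the sum of a sequence that tends to zero in $C^1$ and a sequence that is bounded in $C^{1,1/2}$.

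Next take $\theta$ supported in $B(0,2)$ and equal to one on $B(0,1)$. By the decomposition just obtained, $E_n$ is the sum of a sequence that tends to zero in $L^\infty$ and a sequence that is bounded in $C^{0,1/2}$. By \eqref{eq:inv}, on $B(0,1)$, $w_n$ is the sum of a sequence that tends to zero in $C^1$ and a sequence that is bounded in $C^{2,1/4}$. The Arzel\`a--Ascoli theorem completes the proof.
\end{proof}

\end{document}
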